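\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\pE{\widetilde{\mathbb{E}}}
\def\Tr{{\rm Tr}}
\def\epi{{\rm epi}\,}

\title{\bf\sf Robust Convex Quartic Constraints that Defeat Semi-definite Programming: No Exact Representation over a Ball and No Subexponential Approximation over a Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chieu, Feng, Gao, Li and Wu showed that the supremum of an affinely parametrized family of SOS-convex polynomials, over a compact semi-definite representable parameter set, can be minimized by solving one semi-definite program (SDP). For a fixed degree this SDP has polynomial size. We show that, if the polynomials are merely convex, no other SDP can take its place. First, we construct a family of convex quartics, parametrized by a single Euclidean ball, whose supremum has no semi-definite representation of any size. Second, we construct families of convex quartics in $N$ variables, parametrized by products of simplices of total dimension at most $N$, for which approximating the supremum on a cube to a small fixed accuracy requires SDPs of size $2^{\Theta(N)}$. Degree four is the least possible in both results. The first proof uses Schur complements and Scheiderer's local obstruction. The second uses sparse parity systems, Sidon sets and a smoothing theorem from a recent preprint of OpenAI. As an application, we obtain lower bounds for robust counterparts under ellipsoidal and polyhedral data uncertainty.
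\end{abstract}

{\bf Keywords:} Convex polynomial, SOS-convex polynomial, semi-definite representation, extension complexity, robust optimization.

\section{Introduction}

Robust optimization looks for decisions that remain feasible for every value of the uncertain data. Much of its usefulness comes from reformulation. For convex quadratic constraints and simple uncertainty sets, the infinitely many constraints can be replaced by one linear matrix inequality of moderate size \cite{BN98}.

Chieu, Feng, Gao, Li and Wu \cite{CFGLW}, extending \cite{JLV}, carried this principle to higher degree. They considered functions
\begin{equation}\label{rep}
f(x)=\max_{y\in\Omega}h_y(x),\qquad h_y=h_0+\sum_{j=1}^m y_jh_j,
\end{equation}
where $\Omega$ is compact and semi-definite representable, and each polynomial $h_y$, $y\in\Omega$, is SOS-convex. They called such functions SOS-convex semi-algebraic. Under strict feasibility conditions, they proved that a program built from such functions is solved by a single SDP. For quartics in $N$ variables, that SDP consists of a moment matrix of order $\binom{N+2}{2}$ and the dual of the description of $\Omega$.

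It is known that a relaxation of this particular type can fail for convex polynomials that are not SOS-convex \cite{JLV}. That failure leaves open whether a better formulation exists, at least when $\Omega$ is very simple. We therefore ask:
\begin{center}
{\it If the polynomials $h_y$ are only convex, and $\Omega$ is a ball or a polytope with few facets, does $f$ still have an exact semi-definite description, or at least a small approximate one?}
\end{center}
We give negative answers in degree four. Convex polynomials of degree at most three are at most quadratic, and hence SOS-convex, so this degree cannot be lowered. Our contributions are as follows.
\begin{itemize}
\item[{\rm(1)}] In Section 3, we construct two affine families of convex quartics, one over a ball and one over a product of simplices. In both cases $f$ is given by a closed formula that is easy to evaluate.

\item[{\rm(2)}] In Section 4, we first treat the ball. To every convex quartic $q$ we attach a function $f_q$, and we prove that its epigraph has \emph{some} semi-definite representation if and only if the moment relaxation underlying \cite{CFGLW} is already exact for it (Theorem \ref{th:ball}). For a suitable $q$, and a ball of dimension $274$, there is no representation at all. We then prove that our polyhedral examples need size $2^{\Theta(N)}$ for approximation within a small absolute constant (Theorem \ref{th:poly}). Up to the constant in the exponent, no SDP does better for them than the tangent planes at the points of a grid.

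\item[{\rm(3)}] In Section 5, we draw the consequences for robust counterparts and say which cases are not settled here.
\end{itemize}

The closest earlier work falls into three groups. On the positive side, Helton and Nie \cite{HN10} introduced SOS-convexity as a criterion for semi-definite representability. Nie \cite{Nie} treated matrix concave polynomial matrix inequalities, which include constraints with ball uncertainty. He assumed either matrix SOS-concavity, or compactness and strict matrix concavity.

On the negative side, Scheiderer \cite{Sch} found the first convex semi-algebraic sets without a semi-definite representation, among them cones of nonnegative polynomials. We use his idea of expanding at a generic point, in the language of semi-algebraic functions adopted by Fawzi \cite{Faw}. Convex forms that are not sums of squares were shown to exist by Blekherman \cite{Ble} and exhibited by Saunderson \cite{Sau}. The new step in Theorem \ref{th:ball} is to fit all translates and dilates of such a polynomial into one affine family of \emph{convex} polynomials over a \emph{ball}.

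Finally, superpolynomial lower bounds on SDP size for explicit problems begin with Lee, Raghavendra and Steurer \cite{LRS}. Exponential or nearly exponential bounds were obtained recently for the matching polytope \cite{OAI}, for constraint satisfaction \cite{KL}, and for further combinatorial problems \cite{PP}. These results do not answer our question. To represent the support function of a hard polytope as in \eqref{rep} with linear $h_y$, one must take $\Omega$ to be hard itself, and the polynomials that encode constraint satisfaction are not convex. We borrow the smoothing theorem of \cite{OAI} as our analytic tool. The new step in Theorem \ref{th:poly} is a construction in which $\Omega$ is trivial to describe and every $h_y$ is convex on the whole space.

\section{Preliminaries}

We write $S^r_+$ for the cone of real positive semi-definite matrices of order $r$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A \emph{quartic} is a polynomial of degree at most four, and SOS stands for sum of squares of polynomials. A polynomial $h$ is \emph{SOS-convex} if $h(x)-h(x')-\nabla h(x')^T(x-x')$ is SOS in $(x,x')$.

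\begin{definition}[{\bf Semi-definite Representation}]
A set $\mathcal C\subseteq\R^N$ has a semi-definite representation of size $r$ if
\[
\mathcal C=\{w:\ \exists v\ \mbox{ such that }\ (w,v)\in\mathcal H,\ \ \mathcal A(w,v)\in S^r_+\},
\]
where $\mathcal H$ is an affine subspace and $\mathcal A$ is an affine map into the symmetric matrices of order $r$.
\end{definition}

The coefficients are arbitrary reals, and the numbers of equations and auxiliary variables are unrestricted. The following lemma is standard. See \cite{GPT,Faw} for part (1), and \cite{BDP} for rescalings of the kind in part (2).

\begin{lemma}[{\bf Factorization}]\label{lem:fact}
Let $\mathcal C\ne\emptyset$ have a semi-definite representation of size $r$.
\begin{itemize}
\item[{\rm(1)}] There is a semi-algebraic map $A:\mathcal C\to S^{r+1}_+$ such that every affine function $\ell$ that is nonnegative on $\mathcal C$ satisfies $\ell(w)=\Tr(A(w)B_\ell)$ on $\mathcal C$ for some $B_\ell\in S^{r+1}_+$.
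\item[{\rm(2)}] Given finitely many points $w\in\mathcal C$ and finitely many such $\ell$, with all the values $\ell(w)$ at most $1$, the factors for these points and functions can be chosen with $\Tr A(w)\le1$ and $\Tr B_\ell\le r+1$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) Replace $\mathcal H$ by the affine hull of the feasible pairs $(w,v)$, and compress $\mathcal A$ to its range at a relative interior feasible point. The representation is then strictly feasible. By SDP duality, $\ell(w)=\Tr(\mathcal A(w,v)B)+c$ on $\mathcal H$, with $B\succeq0$ and $c\ge0$. Choose a feasible $v=v(w)$ semi-algebraically, and append the diagonal entries $1$ and $c$ to the two factors.

(2) Compress all factors to the span of the ranges of the $B_\ell$. Let $\bar B$ maximize the determinant over the convex hull of the $B_\ell$. After a congruence, $\bar B=I$. Optimality gives $\Tr(B_\ell-I)\le0$. Moreover, $\Tr A(w)=\Tr(A(w)\bar B)$ is an average of values $\ell(w)$. Finally, pad the factors with zeros.
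\end{proof}

We use three further results without proof.

\begin{lemma}[{\bf Convex but not SOS} \cite{Sau}]\label{lem:sau}
There is a convex quartic form in $272$ variables that is not SOS. Like every convex quartic form, it is nonnegative.
\end{lemma}

\begin{lemma}[{\bf Random Permutations} \cite{Fri}]\label{lem:fri}
Fix $\Delta\ge2$, and let $M$ be the sum of $\Delta$ independent uniformly random permutation matrices of order $n$. With probability tending to $1$ as $n\to\infty$, the norm of $M+M^T$ on the orthogonal complement of the all-ones vector is at most $2\sqrt{2\Delta-1}+1\le4\sqrt\Delta$.
\end{lemma}

For the third result, let $W=\{\pm1\}^\kappa$. A matrix-valued function on $W^\nu$ has a Fourier expansion $H=\sum_\chi\widehat H(\chi)\chi$. We write $|\chi|$ for the number of the $\nu$ factors $W$ on which the character $\chi$ is nontrivial. A nonempty subset $S$ of a finite abelian group is called \emph{$\theta$-biased} if $|\E_{s\in S}\,\psi(s)|^2\le\theta$ for every nontrivial character $\psi$ of that group.

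\begin{lemma}[{\bf Smoothing of Matrix Squares} \cite{OAI}]\label{lem:smooth}
Let $L=|W|$, $\lambda>1$ and $\theta=(L2^{L-1}\lambda^2)^{-1}$. Let $S_\omega$, $\omega\in W$, be $\theta$-biased subsets of a finite abelian group $G$. Let $A:G^\nu\to S^r_+$ satisfy $\Tr A\le1$. Then there are $\mu\in G^\nu$ and a real matrix-valued function $H$ on $W^\nu$, with $r$ columns, such that
\[
H(\omega)^TH(\omega)=\E_{s\in S_{\omega_1}\times\cdots\times S_{\omega_\nu}}A(\mu+s)
\quad\mbox{and}\quad
\sum_\chi\lambda^{|\chi|}\|\widehat H(\chi)\|_F^2\le(\sqrt2L)^\nu\sqrt r .
\]
\end{lemma}

This is the theorem ``Fourier smoothing of matrix squares'' of \cite{OAI}, applied to the uniform distributions on the sets $\mu_i+S_{\omega_i}$. Its marginal hypothesis holds by translation invariance, and its variance hypothesis holds by Parseval's identity. That theorem yields a sum of squares, each concentrated around its own character. Multiplying each term by its character and stacking the terms gives $H$.

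\section{Suprema of convex quartics}

We now drop the SOS requirement from the definition in \cite{CFGLW}, and construct the two examples.

\begin{definition}[{\bf Convex Quartic Supremum}]
Let $\Omega\subseteq\R^m$ be nonempty, compact and convex. A function $f:\R^N\to\R$ is a convex quartic supremum over $\Omega$ if it has the form \eqref{rep}, where every $h_j$ is a quartic and $h_y$ is convex on $\R^N$ for every $y\in\Omega$.
\end{definition}

\subsection*{A family over a ball}

Let $q$ be a convex quartic on $\R^n$, with homogeneous parts $q_0,\ldots,q_4$. For $b=(a,s)\in\R^n\times\R$ put
\[
Q(x,b)=\sum_{j=0}^4s^{4-j}q_j(x-a).
\]
For $s\ne0$ this equals $s^4q((x-a)/s)$. So $Q(\cdot,b)$ is convex for $s\neq0$, and by continuity for all $b$. Write $Q=Q_0+\cdots+Q_4$, where $Q_j$ is homogeneous of degree $j$ in $b$ and of degree $4-j$ in $x$.

The terms $Q_3$ and $Q_4$ are affine in $x$ and can be discarded. The term $Q_2$ is the only obstacle to an affine parametrization, and we recover it as a Schur complement. Write $Q_2(x,b)=(x\otimes b)^TM(x\otimes b)$ with $M$ symmetric. Choose $C>0$ with $CI\succeq M$, and let $R=(CI-M)^{1/2}$. Then
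\begin{equation}\label{eq:schur}
C\|x\|^2\|b\|^2=Q_2(x,b)+\|R(x\otimes b)\|^2 .
\end{equation}
Introduce variables $z\in\R^{n(n+1)}$, and write $w=(x,z)$. For $y=(b,\eta)\in\R^{n+1}\times\R$ define
\[
p_y(w)=(1+\eta)\big(Q_0(x)+\|z\|^2\big)+(1-\eta)C\|x\|^2+Q_1(x,b)-2z^TR(x\otimes b).
\]
This is affine in $y$, say $p_y=p_0+y^T\mathbf p$ with a vector $\mathbf p$ of quartics. With further variables $\zeta\in\R^{n+2}$, set
\begin{equation}\label{eq:fq}
f_q(w,\zeta)=\max_{\|y\|\le1}\{p_y(w)-y^T\zeta\}=p_0(w)+\|\mathbf p(w)-\zeta\| .
\end{equation}

\begin{proposition}\label{prop:ball}
For every $\beta\in\R^{n+1}$ there is a unit vector $y=(b,\eta)$ with $\eta>-1$ such that
\begin{equation}\label{eq:key}
\frac{p_y(x,z)}{1+\eta}=Q(x,\beta)+\|z-R(x\otimes\beta)\|^2+(\mbox{an affine function of }x).
\end{equation}
Every unit vector with $\eta>-1$ arises in this way. The function $f_q$ is a convex quartic supremum over the unit ball of $\R^{n+2}$.
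\end{proposition}
\begin{proof}
The stereographic projection $\beta=b/(1+\eta)$ maps the unit vectors with $\eta>-1$ bijectively onto $\R^{n+1}$, and $\|\beta\|^2=(1-\eta)/(1+\eta)$. Hence
\[
\frac{p_y}{1+\eta}=Q_0(x)+Q_1(x,\beta)+C\|x\|^2\|\beta\|^2+\|z\|^2-2z^TR(x\otimes\beta),
\]
and \eqref{eq:schur} gives \eqref{eq:key}. The right side of \eqref{eq:key} is convex. The set of $y$ for which $p_y$ is convex is closed and convex, so it contains the unit ball.
\end{proof}

\subsection*{A family over a product of simplices}

The starting point is a sparse cubic that becomes convex after a small correction. For $u,v\in\R^3$ let
\[
\tau(u,v)=2(u_1v_2v_3+u_2v_1v_3+u_3v_1v_2).
\]
This is the second derivative of $u_1u_2u_3$ in the direction $v$, and $|\tau(u,v)|\le\|u\|_1\|v\|^2$. For a vector $u\in\R^V$ and a triple $e\subseteq V$, let $u_e$ be the restriction of $u$ to $e$. For a family $F$ of triples, let $\partial F$ be the set of vertices that lie in an odd number of its members.

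\begin{lemma}\label{lem:hyper}
There are constants $\Delta\in\mathbb N$ and $\gamma>0$ with the following property. For all large $n$ there are a set $V$ of $3n$ vertices, a family $E$ of $\Delta n$ triples covering each vertex exactly $\Delta$ times, and signs $c_e\in\{\pm1\}$, $e\in E$, such that
\begin{itemize}
\item[{\rm(a)}] $|\partial F|\ge|F|/2$ for all $F\subseteq E$ with $|F|\le\gamma n$;
\item[{\rm(b)}] $\big|\sum_ec_e\tau(u_e,v_e)\big|\le\frac1{24}\sum_e(1+\|u_e\|^2)\|v_e\|^2$ for all $u,v\in\R^V$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\Delta$ with $96\Delta^{-1/6}\le24^{-2}$, and put $\gamma=(104\Delta)^{-4}$. Let $V=\{1,2,3\}\times\{1,\ldots,n\}$. Choose independent uniform permutations $\pi_{l,i}$ of $\{1,\ldots,n\}$, for $l\le\Delta$ and $i\le3$. Let $E$ consist of the triples $\{(i,\pi_{l,i}(j)):i=1,2,3\}$, indexed by $(l,j)$. Choose the signs independently and uniformly. We show that (a) and (b) hold with probability tending to $1$.

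(a) Fix $j\le\gamma n$ indices, and reveal the $3j$ entries of the corresponding triples one at a time. Each entry repeats an earlier vertex with conditional probability at most $2j/n$. If the triples cover fewer than $7j/4$ vertices, there are more than $5j/4$ repeats. So the expected number of such families of size $j$ is at most
\[
\binom{\Delta n}{j}2^{3j}(2j/n)^{5j/4}\le\big(52\Delta(j/n)^{1/4}\big)^j .
\]
This is at most $2^{-j}$, and it tends to $0$ for fixed $j$. Hence its sum over $1\le j\le\gamma n$ tends to $0$. When $j$ triples cover at least $7j/4$ vertices, at least $2(7j/4)-3j=j/2$ vertices are covered exactly once.

(b) Let $T(u,v,v')=\sum_ec_e\sum u_iv_jv'_k$, where the inner sum runs over the six orderings $(i,j,k)$ of $e$. This form is symmetric, and $T(u,v,v)=\sum_ec_e\tau(u_e,v_e)$. For fixed sign vectors, Hoeffding's inequality bounds the probability that $|T|>24\sqrt\Delta\,n$ by $2e^{-8n}$. There are $2^{9n}$ triples of sign vectors. By trilinearity, we may therefore assume that
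\begin{equation}\label{eq:flat}
|T(u,v,v')|\le24\sqrt\Delta\,n\,\|u\|_\infty\|v\|_\infty\|v'\|_\infty\quad\mbox{for all }u,v,v' .
\end{equation}
The biadjacency matrix $M$ between any two of the three parts of $V$ is a sum of $\Delta$ independent uniform permutation matrices. By Lemma \ref{lem:fri}, we may also assume that, for nonnegative vectors $a$ and $b$,
\begin{equation}\label{eq:mix}
a^TMb\le a^T(M+M^T)b\le\frac{2\Delta}{n}\|a\|_1\|b\|_1+4\sqrt\Delta\,\|a\|\|b\| .
\end{equation}

Let $\|u\|_\infty\le1$, $\|v\|^2=n$ and $K=\Delta^{1/6}$. Split $v=v'+v''$, where $v''$ consists of the entries larger than $K$ in absolute value. Then $\|v''\|_1\le n/K$, and
\[
T(u,v,v)=T(u,v',v')+T(u,v'',v+v').
\]
Apply \eqref{eq:flat} to the first term. For the second, use $|v+v'|\le2|v|$ entrywise, and apply \eqref{eq:mix} to each of the six ordered pairs of parts. This gives
\[
|T(u,v,v)|\le24K^2\sqrt\Delta\,n+12\big(2\Delta n/K+4\sqrt\Delta\,n\big)\le96\Delta^{5/6}n .
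\]
Since $\sum_e\|v_e\|^2=\Delta\|v\|^2$, homogeneity now yields, for all $u$ and $v$,
\[
|T(u,v,v)|\le24^{-2}\|u\|_\infty\sum_e\|v_e\|^2 .
\]
Finally, split an arbitrary $u$ as $u'+u''$, where $u''$ consists of the entries larger than $24$ in absolute value. The last inequality bounds $|T(u',v,v)|$ by $\frac1{24}\sum_e\|v_e\|^2$. As $\|u''_e\|_1\le\|u_e\|^2/24$, we also have $|T(u'',v,v)|\le\frac1{24}\sum_e\|u_e\|^2\|v_e\|^2$.
\end{proof}

For $e\in E$ and $u\in\R^e$ put
\[
\psi_e(u)=\tfrac1{24}\big(\|u\|^2+\|u\|^4\big)-c_e\prod_{i\in e}u_i .
\]
Its second derivative in a direction $v$ satisfies
\begin{equation}\label{eq:psi}
v^T\nabla^2\psi_e(u)v\ge\tfrac1{12}(1+\|u\|^2)\|v\|^2-c_e\tau(u,v).
\end{equation}
By Lemma \ref{lem:hyper}(b), the quartic $\Psi(u)=\sum_e\psi_e(u_e)$ is convex on $\R^V$. It vanishes at $0$ together with its gradient. Thus
\begin{equation}\label{eq:Psi}
\Psi\ge0\ \mbox{ on }\R^V,\qquad\Psi(u)=\sum_e\Big(\frac12-c_e\prod_{i\in e}u_i\Big)\ \mbox{ on }\{\pm1\}^V .
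\end{equation}

Next we replace each variable $u_i$ by a block of variables, and let the parameter $y$ decide how $u_i$ is read from its block. The possible readings come from the following sets.

\begin{lemma}\label{lem:sidon}
For every finite set $W$ and every $\theta>0$, there are a finite cyclic group $G$ and disjoint $\theta$-biased sets $S_\omega\subseteq G$, $\omega\in W$, whose union $S$ satisfies $|(\mu+S)\cap(\mu'+S)|\le1$ whenever $\mu\ne\mu'$.
\end{lemma}
\begin{proof}
Let $L=|W|$, let $b$ be large, and let $G$ have the odd order $P=2(Lb)^4+1$. Draw $Lb$ independent uniform elements $s_i$, and assign $b$ of them to each $S_\omega$. Each relation $s_i-s_j=s_k-s_l$ that is not an identity holds with probability $1/P$. So, with probability more than $1/2$, none of them holds. In that case the elements are distinct and $S$ is a Sidon set, which is the asserted intersection property. By Hoeffding's inequality, the probability that some nontrivial character has squared average exceeding $\theta$ in absolute value on one of the $L$ samples is at most $4LPe^{-b\theta/4}$. This tends to $0$ as $b\to\infty$.
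\end{proof}

Put $\kappa=2\Delta+1$ and $W=\{\pm1\}^\kappa$, and fix
\begin{equation}\label{eq:const}
L=2^\kappa,\qquad\lambda=(16L^2)^{27\kappa/\gamma},\qquad\theta=(L2^{L-1}\lambda^2)^{-1}.
\end{equation}
Take $G$, $S_\omega$ and $S$ from Lemma \ref{lem:sidon}, and let $P=|G|$. None of these depends on $n$. For a \emph{label} $\mu\in G$, define a linear map $U_\mu:\R^G\to\R^\kappa$ and a convex quadratic $\Pi_\mu$ on $\R^G$ by
\[
U_\mu(x)=\sum_{\omega\in W}\sum_{s\in S_\omega}x_{\mu+s}\,\omega,\qquad
\Pi_\mu(x)=\sum_{g\notin\mu+S}x_g^2+\Big(\sum_{g\in G}x_g-1\Big)^2 .
\]
If $x$ is the unit vector at an element of $\mu+S_\omega$, then $U_\mu(x)=\omega$ and $\Pi_\mu(x)=0$.

Give each vertex $i$ a block of variables $x_i\in\R^G$. At $i$, we name the $\kappa$ coordinates of $U_\mu(x_i)$ by the symbol $0$ and by the $2\Delta$ pairs $(e,j)$ with $i,j\in e$ and $j\ne i$. Coordinate $0$ plays the role of $u_i$, and coordinate $(e,j)$ holds a copy of $u_j$. For $e\in E$ and $\mu\in G^e$ define
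\[
\phi_{e,\mu}(x)=\psi_e\Big(\big(U^0_{\mu_i}(x_i)\big)_{i\in e}\Big)+72\,R_{e,\mu}(x)+180\Delta P(P+1)\sum_{i\in e}\Pi_{\mu_i}(x_i),
\]
where, with the sum taken over ordered pairs,
\[
R_{e,\mu}(x)=\sum_{i,j\in e,\ i\ne j}\big(U^0_{\mu_j}(x_j)-U^{(e,j)}_{\mu_i}(x_i)\big)^2 .
\]
The next proposition is the heart of the construction. Each triple may choose its labels freely. Inconsistent choices destroy the cancellation in Lemma \ref{lem:hyper}(b), but they create enough curvature to make up for it.

\begin{proposition}\label{prop:poly}
For every choice of $\mu_e=(\mu_{e,i})_{i\in e}\in G^e$, $e\in E$, the quartic $\sum_e\phi_{e,\mu_e}$ is convex.
\end{proposition}
\begin{proof}
Call a vertex $i$ \emph{split} if the labels $\mu_{e,i}$, $e\ni i$, are not all equal. Call a triple \emph{bad} if it contains a split vertex. Fix a point $x$ and a direction $\xi$, and put
\[
\bar u_e=\big(U^0_{\mu_{e,i}}(x_i)\big)_{i\in e},\qquad\bar v_e=\big(U^0_{\mu_{e,i}}(\xi_i)\big)_{i\in e}.
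\]
Define $u,v\in\R^V$ to be zero at split vertices, and equal to the common value of these entries at all other vertices. Then $\|u_e\|\le\|\bar u_e\|$ and $\|v_e\|\le\|\bar v_e\|$ for every $e$, and $(u_e,v_e)=(\bar u_e,\bar v_e)$ unless $e$ is bad. For bad $e$,
\[
|\tau(\bar u_e,\bar v_e)-\tau(u_e,v_e)|\le2\sqrt3\,\|\bar u_e\|\|\bar v_e\|^2\le\big(\tfrac1{24}\|\bar u_e\|^2+72\big)\|\bar v_e\|^2 .
\]
Together with \eqref{eq:psi} and Lemma \ref{lem:hyper}(b), this gives
\begin{equation}\label{eq:deficit}
\sum_e\bar v_e^T\nabla^2\psi_e(\bar u_e)\bar v_e\ge-72\sum_{e\ {\rm bad}}\|\bar v_e\|^2 .
\end{equation}

Let $i$ be a split vertex of a bad triple $e$. Each coordinate of $U_{\mu_{e,i}}(\xi_i)$ has square at most $P\|\xi_i\|^2$. Comparing the other two entries of $\bar v_e$ with their copies at $i$, we obtain
\[
\|\bar v_e\|^2\le2R_{e,\mu_e}(\xi)+5P\|\xi_i\|^2 .
\]
So the right side of \eqref{eq:deficit} is at least
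\begin{equation}\label{eq:deficit2}
-144\sum_eR_{e,\mu_e}(\xi)-360\Delta P\sum_{i\ {\rm split}}\|\xi_i\|^2 .
\end{equation}
The second derivative of $72\sum_eR_{e,\mu_e}$ cancels the first sum in \eqref{eq:deficit2}.

At a split vertex $i$, two different labels $\mu$ and $\mu'$ occur. By Lemma \ref{lem:sidon}, $(\mu+S)\cap(\mu'+S)\subseteq\{g_0\}$ for some $g_0\in G$. Hence the second derivative of $\Pi_\mu+\Pi_{\mu'}$ in the direction $\xi_i$ is at least $2\sigma$, where
\[
\sigma=\sum_{g\ne g_0}\xi_{i,g}^2+\Big(\sum_g\xi_{i,g}\Big)^2 .
\]
By the Cauchy--Schwarz inequality, $\xi_{i,g_0}^2\le P\sigma$, and so $\|\xi_i\|^2\le(P+1)\sigma$. The $\Pi$-terms at $i$ therefore contribute at least $360\Delta P\|\xi_i\|^2$. This cancels the second sum in \eqref{eq:deficit2}. All remaining terms are convex.
\end{proof}

Each $\phi_{e,\mu}$ involves $3P$ variables and has coefficients bounded independently of $n$. So there is a constant $C_0\ge1$, independent of $n$, that bounds $|\phi_{e,\mu}(x)|$ and $\|\nabla\phi_{e,\mu}(x)\|_1$ whenever $\|x\|_\infty\le1$. With one further variable $\zeta_{e,\mu}$ for each pair $(e,\mu)$, set
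\begin{equation}\label{eq:fE}
f_E(x,\zeta)=\frac1{2|E|}\sum_{e\in E}\ \max_{\mu\in G^e}\Big\{\frac{\phi_{e,\mu}(x)}{C_0}-\zeta_{e,\mu}\Big\}.
\end{equation}
This has the form \eqref{rep} with
\[
\Omega=\Big\{y\ge0:\ \sum_{\mu\in G^e}y_{e,\mu}=1\ \mbox{ for all }e\in E\Big\}.
\]
By Proposition \ref{prop:poly}, $h_y$ is convex at every vertex of $\Omega$, and hence for every $y\in\Omega$. So $f_E$ is a convex quartic supremum over a product of simplices, in $(3P+\Delta P^3)n$ variables.

\section{Lower bounds for SDP relaxations}

We begin with the ball. Let $\mathcal M$ be the set of linear functionals $\mathcal L$ on the quartics in $w$ that satisfy $\mathcal L(1)=1$ and are nonnegative on squares of quadratics. The \emph{moment relaxation} of the epigraph of \eqref{eq:fq} is
\[
\mathcal R_q=\big\{(\mathcal L(w),\zeta,t):\ \mathcal L\in\mathcal M,\ \ \mathcal L(p_0)+\|\mathcal L(\mathbf p)-\zeta\|\le t\big\}.
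\]
This is the construction behind the dual problem $(SDP^*)$ of \cite{CFGLW}, with the linear variables $\zeta$ and $t$ kept outside the moment matrix. Point evaluations show that $\epi f_q\subseteq\mathcal R_q$.

\begin{theorem}[{\bf Exact Representations over a Ball}]\label{th:ball}
For a convex quartic $q$ on $\R^n$, the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\epi f_q$ has a semi-definite representation of some size;
\item[{\rm(ii)}] $q-\ell$ is SOS for every affine function $\ell$ with $\ell\le q$;
\item[{\rm(iii)}] $\epi f_q=\mathcal R_q$.
\end{itemize}
In particular, there is a convex quartic supremum over the Euclidean unit ball of $\R^{274}$ whose epigraph has no semi-definite representation.
\end{theorem}
\begin{proof}
[(i) $\Rightarrow$ (ii)] Let the representation have size $r$, and take $A$ from Lemma \ref{lem:fact}(1). For every $w$, the point $(w,\mathbf p(w),p_0(w))$ lies in $\epi f_q$. The map
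\[
Z(w)=A\big(w,\mathbf p(w),p_0(w)\big)^{1/2}
\]
is semi-algebraic, so it is of class $C^3$ on a dense open set. Fix a closed ball $\mathcal U$ inside that set, with center $(a,z_0)$. Let $\mathcal V\subseteq C^3(\mathcal U)$ be the finite-dimensional space spanned by the entries of $Z$.

Suppose that $\|y\|\le1$, and that $\ell'$ is affine with $\ell'\le p_y$. Then $t+y^T\zeta-\ell'(w)\ge0$ on $\epi f_q$. Evaluating at the points above gives
\[
p_y(w)-\ell'(w)=\|Z(w)B^{1/2}\|_F^2
\]
for some $B\succeq0$. Thus $p_y-\ell'$ is, on $\mathcal U$, a sum of $(r+1)^2$ squares of elements of $\mathcal V$.

Now let $\bar q=q-\ell\ge0$. For $0<s\le1$ put $\beta_s=(a,s)$ and
\[
F_s(x,z)=s^4\,\bar q\Big(\frac{x-a}{s}\Big)+\big\|z-z_0-R\big((x-a)\otimes\beta_s\big)\big\|^2 .
\]
This polynomial is nonnegative. By \eqref{eq:key}, it differs by an affine function from a positive multiple of some $p_y$ with $\|y\|=1$. Hence $F_s=\sum_{k=1}^{(r+1)^2}g_{k,s}^2$ on $\mathcal U$, with $g_{k,s}\in\mathcal V$. The $F_s$ are bounded on $\mathcal U$ uniformly in $s$, and so are the $g_{k,s}$. All norms on $\mathcal V$ are equivalent, so the $g_{k,s}$ are also uniformly bounded in $C^3(\mathcal U)$.

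Consider the affine maps
\[
w_s(\xi)=\big(a+s\xi,\ z_0+sR(\xi\otimes\beta_s)\big),\qquad\|\xi\|\le1 .
\]
Their values lie within $O(s)$ of $(a,z_0)$, and $F_s(w_s(\xi))=s^4\bar q(\xi)$. So, for small $s$,
\[
\bar q(\xi)=\sum_k\big(s^{-2}g_{k,s}(w_s(\xi))\big)^2 .
\]
By Taylor's theorem at $(a,z_0)$, we have $s^{-2}g_{k,s}(w_s(\xi))=\pi_{k,s}(\xi)+O(s)$, uniformly for $\|\xi\|\le1$, where $\pi_{k,s}$ is a polynomial of degree at most two. The displayed identity shows that the $\pi_{k,s}$ stay bounded on the unit ball. Along a sequence $s\to0$ they therefore converge to polynomials $\pi_k$, and $\bar q=\sum_k\pi_k^2$.

[(ii) $\Rightarrow$ (iii)] This is the Jensen-type argument of \cite{Las,CFGLW}. Fix $w'$, and consider the set of $y$ for which
\[
p_y(w)-p_y(w')-\nabla p_y(w')^T(w-w')
\]
is SOS in $w$. This set is closed and convex. By \eqref{eq:key} and (ii), it contains every unit vector $y$ that corresponds to some $\beta=(a,s)$ with $s\ne0$. These vectors are dense in the sphere, so the set contains the unit ball. Consequently $\mathcal L(p_y)\ge p_y(\mathcal L(w))$ for all $\mathcal L\in\mathcal M$ and $\|y\|\le1$. Subtracting $y^T\zeta$ and maximizing over $y$ gives $\mathcal R_q\subseteq\epi f_q$.

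[(iii) $\Rightarrow$ (i)] The set $\mathcal R_q$ is defined by a semi-definite representation.

For the last assertion, take the form $q$ of Lemma \ref{lem:sau}. It violates (ii) with $\ell=0$.
\end{proof}

We turn to the polyhedral family. For $J\subseteq V$ write $u^J=\prod_{i\in J}u_i$. The next lemma is the construction of Grigoriev \cite{Gri} and Schoenebeck \cite{Scho}. We include its short proof.

\begin{lemma}\label{lem:pseudo}
Let $V$, $E$ and $c_e$ be as in Lemma \ref{lem:hyper}, and suppose that $k=\lfloor\gamma n/8\rfloor\ge2$. There is a linear functional $\pE$ on the real functions on $\{\pm1\}^V$ such that
\begin{itemize}
\item[{\rm(1)}] $\pE1=1$, and $\pE u^e=c_e$ for all $e\in E$;
\item[{\rm(2)}] $\pE g^2\ge0$ whenever $\deg g\le k$;
\item[{\rm(3)}] $|\pE g|\le2^{|V|}\max|g|$ for every $g$.
\end{itemize}
\end{lemma}
\begin{proof}
Call $J$ \emph{derivable} if $|J|\le2k$ and $J=\partial F$ for some $F$ with $|F|\le\gamma n$. By Lemma \ref{lem:hyper}(a), such an $F$ has at most $4k$ members. It is unique, because the symmetric difference of two such families has at most $8k\le\gamma n$ members and empty boundary. Put $\pE u^J=\prod_{e\in F}c_e$ for derivable $J$, and $\pE u^J=0$ otherwise. Properties (1) and (3) are immediate.

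For sets of size at most $k$, write $J\sim J'$ if $J\triangle J'$ is derivable. Taking symmetric differences of families shows that this is an equivalence relation, and that $\pE[u^Ju^{J'}]=\pE[u^Ju^{J_0}]\,\pE[u^{J_0}u^{J'}]$ within a class. So the moment matrix is block diagonal, with positive semi-definite blocks of rank one. This proves (2).
\end{proof}

Given $f:\R^N\to\R$ and $\varepsilon>0$, we call a set $\mathcal C$ an \emph{$\varepsilon$-approximation} of $f$ if
\[
\{(w,t):\ w\in[-1,1]^N,\ t\ge f(w)+\varepsilon\}\ \subseteq\ \mathcal C\ \subseteq\ \{(w,t):\ t\ge f(w)-\varepsilon\}.
\]
Examples are $\epi f$ itself, and the epigraph of any function on the cube that is within $\varepsilon$ of $f$ there.

\begin{theorem}[{\bf Approximate Representations over a Polytope}]\label{th:poly}
There are absolute constants $\varepsilon,c>0$ such that the following holds for all large $N$. There is a convex quartic supremum $f$ on $\R^N$, over a product of standard simplices in $\R^m$ with $m\le N$, such that $|f|\le1$ on $[-1,1]^N$ and
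\begin{itemize}
\item[{\rm(1)}] every semi-definite representation of an $\varepsilon$-approximation of $f$ has size at least $2^{cN}$;
\item[{\rm(2)}] some $\varepsilon$-approximation of $f$ is defined by $\lceil2/\varepsilon\rceil^N+2N$ linear inequalities.
\end{itemize}
\end{theorem}
\begin{proof}
Take the largest $n$ with $(3P+\Delta P^3)n\le N$. Let $f$ be the function $f_E$ of \eqref{eq:fE}, padded with dummy variables, which we set to zero in the proof of (1). Put $\nu=|V|=3n$ and $\varepsilon=1/(12C_0)$.

On the cube, $f$ is bounded by $1$ in absolute value and is $1$-Lipschitz for $\|\cdot\|_\infty$. Divide the cube into $\lceil2/\varepsilon\rceil^N$ equal subcubes, and take a supporting affine function of $f$ at each center. The maximum of these functions lies between $f-\varepsilon$ and $f$ on the cube. This proves (2).

For (1), let $\mathcal C$ be an $\varepsilon$-approximation with a representation of size $r$.

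\smallskip
{\it Step 1: a factorization.} For $g\in G^V$, let $x(g)$ be the point whose block $x_i$ is the unit vector at $g_i$. Put $\zeta_{e,\mu}(g)=\phi_{e,\mu}(x(g))/C_0$. The point $(x(g),\zeta(g))$ lies in the cube, and $f$ vanishes there. So $(x(g),\zeta(g),\varepsilon)\in\mathcal C$.

For a global labeling $\mu\in G^V$, let $\phi_\mu=\sum_e\phi_{e,\mu|_e}$. By \eqref{eq:Psi},
\[
\phi_\mu(x)\ge\Psi\big((U^0_{\mu_i}(x_i))_{i\in V}\big)\ge0\quad\mbox{for all }x .
\]
Choosing $\mu|_e$ in each maximum of \eqref{eq:fE}, we see that the affine function
\[
\ell_\mu(x,\zeta,t)=t+\varepsilon+\frac1{2|E|}\sum_e\zeta_{e,\mu|_e}
\]
is nonnegative on $\mathcal C$. Its value at $(x(g),\zeta(g),\varepsilon)$ is
\[
K(g,\mu)=2\varepsilon+\frac{\phi_\mu(x(g))}{2C_0|E|}\in[0,1].
\]
By Lemma \ref{lem:fact}, $K(g,\mu)=\Tr(A(g)B_\mu)$, with factors in $S^{r+1}_+$ that satisfy $\Tr A(g)\le1$ and $\Tr B_\mu\le r+1$.

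\smallskip
{\it Step 2: smoothing.} Apply Lemma \ref{lem:smooth} to $A$, with the constants \eqref{eq:const}, to obtain $\mu$ and $H$. Put $\Phi(\omega)=H(\omega)B_\mu^{1/2}$ for $\omega\in W^V$. Then
\begin{equation}\label{eq:Phi}
\|\Phi(\omega)\|_F^2=\E_{s\in\prod_iS_{\omega_i}}K(\mu+s,\mu)\in[0,1].
\end{equation}
Let $D=\lfloor k/\kappa\rfloor$, with $k$ as in Lemma \ref{lem:pseudo}. For large $n$ we have $D\ge\gamma\nu/(27\kappa)$, and hence $\lambda^D\ge(16L^2)^\nu$. Let $\Phi'$ be the part of the Fourier expansion of $\Phi$ with $|\chi|\le D$, and let $\rho=\max_\omega\|\Phi(\omega)-\Phi'(\omega)\|_F$. There are $L^\nu$ characters, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:rho}
\rho^2\le L^\nu\sum_{|\chi|>D}\|\widehat\Phi(\chi)\|_F^2\le L^\nu\lambda^{-D}(\sqrt2L)^\nu(r+1)^{3/2}\le2^{-7\nu/2}(r+1)^{3/2}.
\end{equation}
By \eqref{eq:Phi}, the functions $\|\Phi\|_F^2$ and $\|\Phi'\|_F^2$ differ by at most $2\rho+\rho^2$ everywhere.

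\smallskip
{\it Step 3: applying $\pE$.} For $u\in\{\pm1\}^V$, define $\omega(u)\in W^V$ by giving $\omega_i(u)$ the entry $u_i$ in coordinate $0$ and the entry $u_j$ in coordinate $(e,j)$. Suppose that $s_i\in S_{\omega_i(u)}$ for all $i$. At the point $x(\mu+s)$ we then have $U_{\mu_i}(x_i)=\omega_i(u)$, and all the terms $R_{e,\mu|_e}$ and $\Pi_{\mu_i}$ vanish. Hence
\[
\|\Phi(\omega(u))\|_F^2=2\varepsilon+\frac{\Psi(u)}{2C_0|E|}.
\]
By \eqref{eq:Psi} and Lemma \ref{lem:pseudo}(1), $\pE\Psi=-|E|/2$. Therefore
\[
\pE\|\Phi(\omega(u))\|_F^2=2\varepsilon-\frac1{4C_0}=-\varepsilon .
\]
On the other hand, the entries of $\Phi'(\omega(u))$ have degree at most $\kappa D\le k$ in $u$. So $\pE\|\Phi'(\omega(u))\|_F^2\ge0$. Lemma \ref{lem:pseudo}(3) now gives $\varepsilon\le2^\nu(2\rho+\rho^2)$, and hence $\rho\ge2^{-\nu}\varepsilon/3$. Comparing this with \eqref{eq:rho}, we obtain
\[
r+1\ge(\varepsilon/3)^{4/3}\,2^{\nu}.
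\]
Since $\nu$ is at least a fixed positive multiple of $N$, statement (1) follows.
\end{proof}

\begin{remark}[{\bf Comparison with the SOS-convex Case}]
{\rm For an SOS-convex quartic family over the same $\Omega$, the moment relaxation of \cite{CFGLW} is exact and has size $O(N^2)$. Theorem \ref{th:poly} shows that, with convexity alone, the size needed for a fixed accuracy can be as large as the general upper bound for Lipschitz convex functions, up to the constant in the exponent. The constants $\varepsilon$ and $c$ given by our proof are extremely small.}
\end{remark}

\section{Applications to robust optimization}

Consider a robust program with a linear objective and one uncertain constraint,
\[
(RP)\qquad\min_{w,t}\ \big\{\,d^Tw+d_0t\ :\ h_y(w)-t\le0\ \mbox{ for all }y\in\Omega\,\big\},
\]
where $h_y$ is affine in $y$ and is a convex quartic for each $y\in\Omega$. Its feasible set is the epigraph of \eqref{rep}, and the strict feasibility condition holds because $t$ can be taken large. A semi-definite \emph{robust counterpart} is a semi-definite representation of this feasible set, so that one formulation serves all objectives.

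Under {\it ellipsoidal uncertainty}, Theorem \ref{th:ball} shows that a robust counterpart need not exist. This happens although the robust constraint is the single explicit inequality
\[
p_0(w)+\|\mathbf p(w)-\zeta\|\le t .
\]
For this family, no fixed higher level of a moment hierarchy and no choice of auxiliary variables gives an exact counterpart, unless the first moment relaxation already does.

Under {\it polyhedral uncertainty}, Theorem \ref{th:poly} applies to a very plain model. The constraint is a sum of $O(N)$ terms, each term depends on a bounded number of variables, and each term has its own bounded list of scenarios. The worst case is found term by term. Nevertheless, every semi-definite counterpart that is accurate to within $\varepsilon$ on the cube has size at least $2^{cN}$. This covers both safe inner approximations and outer relaxations.

Our results have the following limits. In both constructions, the $h_y$ are convex while the individual coefficient polynomials $h_j$ need not be. This is the generality allowed in \cite[Definition 3.1]{CFGLW}, and it is broader than the restricted uncertainty model of \cite[Section 5]{CFGLW}. We prove no lower bound for \emph{approximate} counterparts under ball uncertainty, and none for box uncertainty. We also do not decide whether the epigraph of a single convex quartic can require superpolynomial size.

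\end{document}
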